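# A short proof of the strength of the bilinear formulation for robust binary optimization with budget uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** For binary programs with budget uncertainty in the objective, Büsing, Gersing, and Koster proved that a compact bilinear formulation is at least as strong as the disjunctive formulation of Atamtürk. We give a short proof of this theorem in full generality. Once the nominal variables are fixed, the bilinear formulation is a polyhedron, and the pigeonhole principle shows that each of its vertices belongs to a single term of the disjunction. The proof needs no ordering of the deviations and no calculation with interpolation weights. We also give short proofs of the same authors' characterization of optimal solutions, their optimality-cuts, and, for integer budgets, their dual bounds. For fractional budgets, one of these bounds fails as stated, and we prove a corrected version.

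**Keywords** Robust optimization · Budget uncertainty · Bilinear formulation · Extended formulations

**Mathematics Subject Classification** 90C11 · 90C17 · 90C57

## 1 Introduction

The cost coefficients of an optimization problem are seldom known exactly. The budget model of Bertsimas and Sim [2, 3] protects a solution against a limited number of simultaneous cost increases. Its standard reformulation is small but has a weak linear relaxation, which has prompted a search for stronger formulations. This paper simplifies the theory behind one of them.

We first fix the notation. Let $[n]=\{1,\dots,n\}$, $[n]_0=\{0,\dots,n\}$, and $(a)^+=\max\{a,0\}$. The *nominal problem* NOM is to minimize $c^Tx$ over the binary points of

$$\mathscr P^{\mathrm{NOM}}=\{x\in[0,1]^n \mid Ax\ge b\}.$$

Given *deviations* $\hat c_1,\dots,\hat c_n\ge 0$ and a *budget* $\Gamma\in[0,n]$, its robust counterpart is

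$$\text{ROB}\qquad\begin{aligned}\min\ &\Gamma z+\sum_{i=1}^n(c_ix_i+p_i)\\ \text{s.t. }& p_i+z\ge \hat c_ix_i\qquad\forall i\in[n]\\ &x\in\mathscr P^{\mathrm{NOM}}\cap\{0,1\}^n,\ p\in\mathbb R^n_{\ge0},\ z\in\mathbb R_{\ge0}.\end{aligned}$$

Fixing $z$ and eliminating $p$ gives the *nominal subproblem*

$$\text{NOS}(z)\qquad \min\Big\{\Gamma z+\sum_{i=1}^n\big(c_i+(\hat c_i-z)^+\big)x_i\ \Big|\ x\in\mathscr P^{\mathrm{NOM}}\cap\{0,1\}^n\Big\},$$

whose optimal value we denote by $v(\mathrm{NOS}(z))$. We set $\hat c_0=0$ and do not assume that the deviations are sorted or distinct.

Bertsimas and Sim [2] show that it suffices to solve $\mathrm{NOS}(z)$ for $z\in\{\hat c_0,\dots,\hat c_n\}$. Atamtürk [1] joins these subproblems in one disjunctive formulation $\mathscr P^{\mathrm{RP4}}$, which preserves the integrality gap of the nominal problem but has quadratically many variables. Büsing, Gersing, and Koster [4] introduce a bilinear formulation $\mathscr P^{\mathrm{BIL}}$ in the original variables and prove that it is at least as strong. Their branch and bound algorithm rests on this formulation and on three further theorems about the optimal values of $z$. Later work in this direction includes [5, 6]. We were not able to consult the full texts of these two works, and we compare our proofs with those of [4], the only earlier ones known to us.

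Our tools are classical. That vertices of the dual polyhedron determine the relevant values of $z$ is the principle behind the reduction in [2] and the disjunction in [1], and Poss [8] uses it for several knapsack constraints. Our observation is that, for the bilinear formulation, the same principle applies to every *fractional* $x$ and proves the inclusion of formulations directly. The slope argument in Sect. 3 is the usual one for quantiles, as in the work of Rockafellar and Uryasev [9]. The identity in Sect. 4 is a form of complementary slackness.

The contribution of this paper is as follows.

- We prove the main result of [4], the inclusion $\mathscr P^{\mathrm{BIL}}\subseteq\operatorname{proj}(\mathscr P^{\mathrm{RP4}})$ of [4, Theorem 1], by counting tight constraints.
- We obtain [4, Theorems 2 and 4] from one pair of equivalences, without the auxiliary lemma used there.
- We derive the dual bounds of [4, Theorem 3] for integer $\Gamma$ from one identity. For fractional $\Gamma$, we give a counterexample and a corrected bound.

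No result of [4] is used in our proofs.

**Outline** Sect. 2 contains the proof of the main theorem and can be read on its own. In Sect. 3, we determine the optimal values of $p$ and $z$ for a given $x$. We apply this to dual bounds in Sect. 4 and conclude in Sect. 5.

## 2 Strength of the bilinear formulation

The two formulations to be compared are

$$\mathscr P^{\mathrm{BIL}}=\left\{(x,p,z)\ \middle|\ \begin{array}{ll}p_i+zx_i\ge\hat c_ix_i&\forall i\in[n]\\ x\in\mathscr P^{\mathrm{NOM}},\ p\in\mathbb R^n_{\ge0},\ z\in\mathbb R_{\ge0}\end{array}\right\}$$

and

$$\mathscr P^{\mathrm{RP4}}=\left\{(x,p,z,\omega,\lambda)\ \middle|\ \begin{array}{ll}\sum_{k=0}^n\lambda_k=1,\quad \sum_{k=0}^n\omega^k=x\\ A\omega^k\ge\lambda_kb&\forall k\in[n]_0\\ \omega_i^k\le\lambda_k&\forall i\in[n],\,k\in[n]_0\\ z\ge\sum_{k=0}^n\hat c_k\lambda_k\\ p_i\ge\sum_{k=0}^n(\hat c_i-\hat c_k)^+\omega_i^k&\forall i\in[n]\\ x\in[0,1]^n,\ p\in\mathbb R^n_{\ge0},\ z\in\mathbb R_{\ge0}\\ \omega\in[0,1]^{n\times(n+1)},\ \lambda\in[0,1]^{n+1}\end{array}\right\}.$$

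We write $\operatorname{proj}$ for the projection onto $(x,p,z)$.

Call a set $C\subseteq\mathbb R^d$ *upward closed* if $C+\mathbb R^d_{\ge0}\subseteq C$. We use the textbook fact that every point of a polyhedron in the non-negative orthant dominates a convex combination of vertices [10, Chapter 8], in the following form. For completeness, Appendix A gives the usual proof.

**Lemma 1** *An upward closed convex set that contains all vertices of a polyhedron $F\subseteq\mathbb R^d_{\ge0}$ contains $F$.*

The main theorem now follows from the pigeonhole principle.

**Theorem 1** [4] *The inclusion $\mathscr P^{\mathrm{BIL}}\subseteq\operatorname{proj}(\mathscr P^{\mathrm{RP4}})$ holds.*

**Proof** Fix $x\in\mathscr P^{\mathrm{NOM}}$. The points $(p,z)$ with $(x,p,z)\in\mathscr P^{\mathrm{BIL}}$ form a polyhedron $F\subseteq\mathbb R^{n+1}_{\ge0}$, defined by $z\ge0$ and the $n$ pairs of constraints

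$$p_i\ge0,\qquad p_i\ge(\hat c_i-z)x_i.$$

The points $(p,z)$ with $(x,p,z)\in\operatorname{proj}(\mathscr P^{\mathrm{RP4}})$ form a convex set. It is upward closed, since $\mathscr P^{\mathrm{RP4}}$ bounds $p$ and $z$ only from below. By Lemma 1, it suffices to consider a vertex $(p,z)$ of $F$.

At a vertex, $n+1$ linearly independent constraints are tight. These include $z\ge0$ or both members of some pair $k$. In the latter case, $(\hat c_k-z)x_k=0$, and independence forces $x_k\ne0$. Either way, $z=\hat c_k$ for some $k\in[n]_0$.

Set $\lambda_k=1$, $\omega^k=x$, and all other entries of $\lambda$ and $\omega$ to zero. The constraints of $\mathscr P^{\mathrm{RP4}}$ then reduce to $x\in\mathscr P^{\mathrm{NOM}}$, $z\ge\hat c_k$, and $p_i\ge(\hat c_i-\hat c_k)^+x_i$ for $i\in[n]$, all of which hold. □

The proof in [4] constructs multipliers for every point of $\mathscr P^{\mathrm{BIL}}$. It sorts the deviations, interpolates $z$ between two neighbors, and verifies by a sign analysis that the positive parts commute with this interpolation. A second construction handles values of $z$ beyond the largest deviation. None of these steps is needed above, because the multipliers at a vertex are trivial.

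Since the argument does not use the order of the real line, it also applies to several budgets. Suppose that $z\in\mathbb R^s_{\ge0}$ and that the bilinear constraints are $p_i\ge(\hat c_i-w_i^Tz)x_i$ for given $w_i\in\mathbb R^s$. Among $n+s$ independent tight constraints, the bounds $z_j\ge0$ and the complete pairs together number at least $s$. Subtracting within each complete pair shows that $z$ is the unique solution of $s$ of the equations $z_j=0$ and $w_i^Tz=\hat c_i$. These candidates for $z$ do not depend on $x$. Hence the same proof gives the inclusion in the disjunctive formulation with one term for each non-negative candidate.

## 3 Optimal values for *p* and *z*

We keep $x\in\mathscr P^{\mathrm{NOM}}$ fixed and now optimize over the polyhedron $F$. Write

$$f(z)=\Gamma z+\sum_{i=1}^n(\hat c_i-z)^+x_i,\qquad x^{>}(z)=\sum_{i\in[n]:\,\hat c_i>z}x_i,\qquad x^{\ge}(z)=\sum_{i\in[n]:\,\hat c_i\ge z}x_i.$$

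With $D=\{\hat c_0,\dots,\hat c_n\}$, the thresholds defined in [4] are

$$\underline z(x)=\min\{z\in D\mid x^>(z)\le\Gamma\},\qquad \overline z(x)=\max\big(\{0\}\cup\{z\in D\cup\{\infty\}\mid x^\ge(z)\ge\Gamma\}\big).$$

Both $x^>$ and $x^\ge$ are non-increasing. The first is unchanged when $z$ is rounded down to $D$, and the second is unchanged when $z$ is rounded up to $D\cup\{\infty\}$. Thus, for every real $z\ge0$,

$$z\ge\underline z(x)\iff x^>(z)\le\Gamma,\qquad\quad z\le\overline z(x)\iff z=0\ \text{ or }\ x^\ge(z)\ge\Gamma.\tag{1}$$

The conditions on the right are statements about the slopes of $f$, which gives the following theorem.

**Theorem 2** [4] *Let $x\in\mathscr P^{\mathrm{NOM}}$, possibly fractional. A point $(p,z)\in F$ minimizes $\Gamma z+\sum_{i=1}^np_i$ over $F$ if and only if $z\in[\underline z(x),\overline z(x)]$ and $p_i=(\hat c_i-z)^+x_i$ for all $i\in[n]$.*

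**Proof** For fixed $z$, the stated $p$ is the unique best choice and gives the value $f(z)$. The function $f$ is convex, with right derivative $\Gamma-x^>(z)$ and left derivative $\Gamma-x^\ge(z)$. So $z$ minimizes $f$ on $\mathbb R_{\ge0}$ exactly when the right derivative is non-negative and, unless $z=0$, the left derivative is non-positive. By (1), this means $\underline z(x)\le z\le\overline z(x)$. □

The interval is non-empty, since $f$ is piecewise linear and non-negative on $\mathbb R_{\ge0}$ and so attains its minimum. The optimality-cuts of [4, Theorem 4] follow at once.

**Corollary 1** [4] *Let $x\in\mathscr P^{\mathrm{NOM}}\cap\{0,1\}^n$ and $0\le\underline c\le\overline c$. The intervals $[\underline z(x),\overline z(x)]$ and $[\underline c,\overline c]$ intersect if and only if $x^>(\overline c)\le\lfloor\Gamma\rfloor$ and, when $\underline c>0$, also $x^\ge(\underline c)\ge\lceil\Gamma\rceil$.*

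**Proof** The intervals intersect exactly when $\overline c\ge\underline z(x)$ and $\underline c\le\overline z(x)$. Apply (1) and note that both sums are integers. □

## 4 Dual bounds from nominal subproblems

The remaining theorem of [4] transfers a bound from one nominal subproblem to another, refining an estimate of Hansknecht et al. [7]. Let $\mathscr Q$ be a partition of $[n]$ into *cliques*, that is, sets $Q$ with $\sum_{i\in Q}x_i\le1$ for all solutions $x$ to NOM. With the convention $\max\emptyset=0$, define for $z,z'\ge0$ the *estimator*

$$\delta_z(z')=\begin{cases}\displaystyle\sum_{Q\in\mathscr Q}\max\{\hat c_i-z\mid i\in Q,\ z<\hat c_i\le z'\}&\text{for }z'\ge z,\\[2ex] \displaystyle\max\Big\{\sum_{Q\in\mathscr Q}g_Qu_Q\ \Big|\ u\in[0,1]^{\mathscr Q},\ \sum_{Q\in\mathscr Q}u_Q\le\Gamma\Big\}&\text{for }0<z'<z,\\[2ex] \Gamma z&\text{for }0=z'<z,\end{cases}$$

where $g_Q=\max\{(z-\hat c_i)^+\mid i\in Q,\ \hat c_i\ge z'\}$. For integer $\Gamma$, the middle case sums up to $\Gamma$ of the largest values $g_Q$, so $\delta_z(z')$ is exactly the estimator of [4, Theorem 3].

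**Theorem 3** *Let $z,z'\ge0$, and let $x$ be a solution to $\mathrm{NOS}(z')$ of value $v'$ with $z'\in[\underline z(x),\overline z(x)]$. Then $v'\ge v(\mathrm{NOS}(z))-\delta_z(z')$.*

**Proof** As $x$ is feasible for $\mathrm{NOS}(z)$, it suffices to show $f(z)-f(z')\le\delta_z(z')$. For $z'=0$, this holds because $f(z)-\Gamma z$ is non-increasing.

Let $z'>0$. By (1), we have $x^>(z')\le\Gamma\le x^\ge(z')$. Hence there is a vector $y$ with $0\le y\le x$ and $\sum_iy_i=\Gamma$ such that $y_i=x_i$ for $\hat c_i>z'$ and $y_i=0$ for $\hat c_i<z'$. Using $a=(a)^+-(-a)^+$, we obtain for all $t$

$$f(t)-\sum_{i=1}^n\hat c_iy_i=\sum_{i:\,\hat c_i\le z'}(\hat c_i-t)^+(x_i-y_i)+\sum_{i:\,\hat c_i\ge z'}(t-\hat c_i)^+y_i.$$

The right-hand side is zero at $t=z'$, so at $t=z$ it equals $f(z)-f(z')$. If $z\le z'$, its second sum vanishes, and its first sum is at most $\delta_z(z')$ because each clique contains at most one $i$ with $x_i=1$. If $z>z'$, its first sum vanishes, and the choice $u_Q=\sum_{i\in Q}y_i$ bounds its second sum by $\delta_z(z')$. □

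For fractional $\Gamma$ and $0<z'<z$, our estimator can exceed the one stated in [4], which counts at most $\lfloor\Gamma\rfloor$ cliques. The following example shows that this change is needed. It has no effect on the other theorems of [4].

**Example 1** Let $n=1$, $c_1=0$, $\hat c_1=1$, and $\Gamma=\frac12$, and let $x_1=1$ be the only nominal solution. Then $\underline z(x)=\overline z(x)=1$. For $z'=1$ and $z=2$, we have $v'=\frac12$ and $v(\mathrm{NOS}(z))=1$. Counting $\lfloor\Gamma\rfloor=0$ cliques would give the false bound $\frac12\ge1$, whereas our estimator $\delta_2(1)=\frac12$ is tight.

## 5 Conclusion

We studied the polyhedron that remains of the bilinear formulation when $x$ is fixed. At each of its vertices, $z$ is zero or a deviation, and this alone yields the inclusion in the projection of Atamtürk's formulation. The slopes of the objective give the optimal values of $z$ and the optimality-cuts. Complementary slackness gives the dual bounds, with a correction for fractional budgets.

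## A Proof of Lemma 1

Let $C$ be the convex set, fix a finite system of inequalities describing $F$, and let $y\in F$. We use induction on the number of inequalities that are not tight at $y$.

If $y$ is a vertex, then $y\in C$. Otherwise, the tight inequalities have rank less than $d$ and so remain tight along some line through $y$. Since $F\subseteq\mathbb R^d_{\ge0}$, this line meets $F$ in a segment or a ray. At each endpoint a further inequality is tight, so the endpoints lie in $C$ by induction. A segment then lies in $C$ by convexity. A ray in $\mathbb R^d_{\ge0}$ has a non-negative direction, and so lies in $C$ by upward closure. □

## References

1. Atamtürk, A.: Strong formulations of robust mixed 0–1 programming. Math. Program. **108**(2–3), 235–250 (2006)
2. Bertsimas, D., Sim, M.: Robust discrete optimization and network flows. Math. Program. **98**(1–3), 49–71 (2003)
3. Bertsimas, D., Sim, M.: The price of robustness. Oper. Res. **52**(1), 35–53 (2004)
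4. Büsing, C., Gersing, T., Koster, A.M.C.A.: A branch and bound algorithm for robust binary optimization with budget uncertainty. Math. Program. Comput. **15**, 269–326 (2023)
5. Büsing, C., Gersing, T., Koster, A.M.C.A.: Recycling valid inequalities for robust combinatorial optimization with budgeted uncertainty. Math. Program. **210**, 97–146 (2025)
6. Gersing, T.: Algorithms for robust combinatorial optimization with budgeted uncertainty and fair planning of the out-of-hours service for pharmacies. Dissertation, RWTH Aachen University (2024)
7. Hansknecht, C., Richter, A., Stiller, S.: Fast robust shortest path computations. In: 18th Workshop on Algorithmic Approaches for Transportation Modelling, Optimization, and Systems (ATMOS 2018). Schloss Dagstuhl (2018)
8. Poss, M.: Robust combinatorial optimization with knapsack uncertainty. Discrete Optim. **27**, 88–102 (2018)
9. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**(7), 1443–1471 (2002)
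10. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
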